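# Exhaustive Policies without Randomization: Closed-Loop Identifiability and the Price of Finite Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an average cost Markov decision process with an unknown, non-parametric weak Feller kernel. We ask whether the entire kernel can be identified while the system runs under one fixed deterministic feedback law. For standard Borel spaces and any prior on uniformly mixing atomless kernels that admit exhaustive policies, the answer is almost surely yes, at an arbitrarily small change in expected cost. We then determine, up to logarithmic factors, the best identification rate for Lipschitz kernels on a $d$-dimensional state space. Measurable feedback attains the same exponent as randomization. For feedback whose gradient (the gain) lies in $L^p$, there are three regimes. If $p<d$, the optimal rate is polynomial, with an explicit and strictly smaller exponent. If $p=d\ge2$, it is logarithmic. Otherwise identification is impossible.

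## 1. Introduction

Data on a controlled system are often collected while a fixed regulator is running. Each state is then always followed by the same action, and the effect of the other actions is not observed there. For linear systems this can destroy identifiability. The classical remedies are an external signal, switching between regulators, and nonlinear feedback [10]. The same difficulty affects the adaptive control of finite Markov chains [3]. These results concern models with finitely many parameters.

Mrani-Zentar and Yüksel [15] study identifiability without a parametrization. They call a stationary policy *exhaustive* if its invariant measure charges every non-empty open set of state-action pairs. Under such a policy, and under compactness and recurrence conditions, they show that the kernel is measurable with respect to the tail $\sigma$-field. For a kernel with equicontinuous densities, they also show that exhaustive policies are dense in the Young topology as soon as one exists. The policies they construct are randomized, and their analysis is asymptotic.

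In this paper we ask whether an exhaustive policy can be deterministic, how irregular it then has to be, and how fast it can identify the kernel. The graph of such a policy must be dense, which excludes continuous feedback. It does not exclude feedback of finite mean-square gain.

The removal of randomization from atomless decision problems goes back to Dvoretzky, Wald and Wolfowitz [7]. For Markov decision processes, the closest results are those of Feinberg and Piunovskiy [8]; see also [6]. They match finitely many expected costs in one known model. Exhaustiveness imposes infinitely many conditions, and the policy has to be chosen without knowing the model. Rates for estimating kernels in Wasserstein-type metrics are given in [1, 18], and the effect of a degenerate design on regression rates is studied in [9]. In analysis, space-filling Sobolev maps are constructed in [11, 13], and we borrow their nested logarithmic cut-offs. We are not aware of earlier work relating the regularity of a feedback law to non-parametric identifiability or its rate.

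### 1.1 Notation

(i) For probability measures, $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. (ii) The bounded Lipschitz metric is $\rho(\mu,\nu)=\sup|\int f\,d\mu-\int f\,d\nu|$, the supremum being over $\|f\|_\infty+\mathrm{Lip}(f)\le1$. (iii) For kernels, $\rho^{\rm unif}_{BL}(M,M')=\sup_z\rho(M(\cdot|z),M'(\cdot|z))$. (iv) Distances in Euclidean space are measured in the maximum norm, and $|A|$ is the Lebesgue measure of a set $A$. (v) A number $\delta=2^{-n}$ is called dyadic. The *$\delta$-cubes* are the half-open cubes of side $\delta$ in the regular partition of a unit cube, closed along its upper faces. (vi) The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $d,k,L,p,E$ introduced below.

### 1.2 Problem Definition

Let $\mathbb X$ be a Borel subset of a Polish metric space, let $\mathbb U$ be a compact metric space, and put $\mathbb K=\mathbb X\times\mathbb U$. Given a kernel $M$ and a stationary policy $\gamma$, the process $Z_t=(X_t,U_t)$ evolves by
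$$U_t\sim\gamma(\cdot|X_t),\qquad X_{t+1}\sim M(\cdot|Z_t).$$
All policies in this paper are stationary. A policy is *deterministic* if $U_t=\gamma(X_t)$ for a Borel map $\gamma:\mathbb X\to\mathbb U$. The kernel is an unknown element of a class $\mathbb M$. The following holds throughout.

**Assumption 1.1.**

(a) Each $M\in\mathbb M$ is weak Feller, that is, $z\mapsto M(\cdot|z)$ is weakly continuous. The space $(\mathbb M,\rho^{\rm unif}_{BL})$ is a Borel subset of a Polish space; for example, it is compact.

(b) There is $\beta<1$ such that $\mathrm{TV}(M(\cdot|z),M(\cdot|z'))\le\beta$ for all $M\in\mathbb M$ and $z,z'\in\mathbb K$.

By (b), each kernel contracts total variation by the factor $\beta$. Hence $(Z_t)$ has a unique invariant measure $\pi^{M,\gamma}$, whose state marginal we denote by $\nu^{M,\gamma}$. For every initial law,
$$\mathrm{TV}(\mathrm{Law}(Z_t),\pi^{M,\gamma})\le\beta^t.\tag{1.1}$$
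For a bounded measurable cost $\ell\ge0$, the average cost is $J(M,\gamma)=\int\ell\,d\pi^{M,\gamma}$. Therefore
$$|J(M,\gamma)-J(M,\gamma')|\le\|\ell\|_\infty\,\mathrm{TV}(\pi^{M,\gamma},\pi^{M,\gamma'}).\tag{1.2}$$
Following [15], $\gamma$ is *exhaustive for $M$* if $\pi^{M,\gamma}$ has full support in $\mathbb K$.

### 1.3 Contributions

- **Deterministic Exhaustive Policies and Bayesian Identifiability.** Theorem 3.2 makes any deterministic policy exhaustive for almost every kernel by changing it on a small set. No densities are needed. Proposition 3.5 shows that "almost every" cannot be replaced by "every", even for a compact class.

- **The Price of Determinism.** For Lipschitz kernels with $d\ge3$, no deterministic policy attains the rate of uniform randomization. The loss, however, can be made to grow arbitrarily slowly (Theorem 4.1).

- **The Price of Finite Gain.** Our main result, Theorem 4.2, determines the optimal rate under an $L^p$ bound on the gain. One policy attains it at all large sample sizes, and this policy can be chosen arbitrarily close to any nominal regulator of finite gain.

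Let $d$ and $k$ be the state and action dimensions, and put $d_*=\max\{d,2\}$ and $N=\max\{d,k\}$. The table gives the optimal error after $T$ steps, up to a power of the logarithm of that error.

| Policies | Optimal error in $\rho^{\rm unif}_{BL}$ |
|---|---|
| Randomized, or deterministic and measurable | $T^{-1/(d_*+d+k)}$ |
| Gain in $L^p$, $1\le p<d$ | $T^{-1/(d_*+d+k+\frac{pN}{d-p})}$ |
| Gain in $L^d$, $d\ge2$ | $(\log T)^{-(d-1)/N}$ |
| Gain in $L^p$, $p>d$ or $p=d=1$ | bounded away from zero |

## 2. Supporting Results: Perturbation of Policies, Coverage and Identification Error

We first record two facts on invariant measures. We then reduce the statistical problem to a geometric property of the policy.

### 2.1 Perturbation of policies

**Lemma 2.1.** If $\gamma=\gamma'$ outside a Borel set $G\subseteq\mathbb X$, then
$$\mathrm{TV}(\pi^{M,\gamma},\pi^{M,\gamma'})\le\frac{\nu^{M,\gamma}(G)}{1-\beta}.$$

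**Proof.** Let $\Delta$ be the left side. Changing first the policy and then the state marginal gives $\Delta\le\nu^{M,\gamma}(G)+\mathrm{TV}(\nu^{M,\gamma},\nu^{M,\gamma'})$. By invariance and contraction, the last term is at most $\beta\Delta$. ◇

Fix a probability measure $\lambda$ with full support in $\mathbb U$.

**Lemma 2.2.** Suppose that some policy is exhaustive for $M$. If $\gamma(\cdot|x)\ge\eta\lambda$ for all $x$ and some $\eta>0$, then $\gamma$ is exhaustive for $M$.

**Proof.** Let $S$ be the support of $\nu^{M,\gamma}$. The support of $\pi^{M,\gamma}$ is then $S\times\mathbb U$. By the weak Feller property, $z\mapsto M(\mathbb X\setminus S|z)$ is lower semicontinuous. Its integral against $\pi^{M,\gamma}$ is zero, so it vanishes on $S\times\mathbb U$. Thus no policy can leave $S$. By (1.1), the closed set $S$ carries the invariant state law of every policy, including an exhaustive one. Hence $S=\mathbb X$. ◇

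### 2.2 Coverage and identification error

Rates will be studied in the following setting.

**Assumption 2.3.** We have $\mathbb X=[0,1]^d$ and $\mathbb U=[0,1]^k$ with $d,k\ge1$, and $X_0$ is uniform. For a fixed $L>0$, the class $\mathbb M=\mathbb M_L$ consists of all kernels such that every $M(\cdot|z)$ has a Lebesgue density with values in $[\frac12,\frac32]$ and
$$\rho(M(\cdot|z),M(\cdot|z'))\le L|z-z'|.$$

This class is closed and equicontinuous, hence compact by the Arzelà–Ascoli theorem (see [15, Section 2.2]). It satisfies Assumption 1.1 with $\beta=\frac12$.

**Definition 2.4.** The *identification error* of a policy $\gamma$ is
$$r_T(\gamma)=\inf_{\hat M}\ \sup_{M\in\mathbb M_L}E^{M,\gamma}\big[\rho^{\rm unif}_{BL}(\hat M,M)\big],$$
where $\hat M$ ranges over kernel-valued estimators based on $Z_0,\dots,Z_{T-1},X_T$. Put $\mu_\gamma(dx,du)=dx\,\gamma(du|x)$. The *coverage* of $\gamma$ at a dyadic scale $\delta$ is
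$$m_\gamma(\delta)=\min\{\mu_\gamma(K):K\text{ is a }\delta\text{-cube of }\mathbb K\}.$$

Since $\frac12\mu_\gamma\le\pi^{M,\gamma}\le\frac32\mu_\gamma$, a policy is exhaustive for one, and then for all, $M\in\mathbb M_L$ exactly when its coverage is positive at every scale.

**Lemma 2.5.** Under Assumption 2.3, the following hold for every policy $\gamma$ and every dyadic $\delta\le\frac12$.

(a) If $Tm_\gamma(\delta)\ge\delta^{-d}+\delta^{-2}\log^2(1/\delta)$, then $r_T(\gamma)\le C\delta$.

(b) If $Tm_\gamma(\delta)\le\delta^{-d_*}$, then $r_T(\gamma)\ge c\delta$.

**Proof.** See the Appendix.

## 3. Deterministic Feedback on Borel Spaces: Exhaustiveness and Bayesian Identifiability

In this section $\mathbb X$ and $\mathbb U$ are general, and $\Theta$ is an arbitrary prior on $\mathbb M$.

**Assumption 3.1.** For every $M\in\mathbb M$, the measures $M(\cdot|z)$ are atomless, and some policy is exhaustive for $M$. This policy may be randomized and may depend on $M$.

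Some condition on atoms is needed. If $\mathbb X$ has an isolated point and $\mathbb U$ has at least two points, no deterministic policy is exhaustive.

**Theorem 3.2.** Suppose Assumption 3.1 holds. Let $\gamma_0$ be a deterministic policy, $\psi$ a probability measure on $\mathbb X$, and $\epsilon\in(0,1)$. There is a deterministic policy $\gamma$ with the following properties.

(i) $\psi(\gamma\ne\gamma_0)\le\epsilon$ and $\int\mathrm{TV}(\pi^{M,\gamma},\pi^{M,\gamma_0})\,\Theta(dM)\le\epsilon$.

(ii) $\gamma$ is exhaustive for $\Theta$-almost every $M$.

(iii) If $M\sim\Theta$ and $\gamma$ is applied from any fixed initial law, then $M$ is almost surely equal to a tail measurable function of $(Z_t)$. The posterior converges weakly to the point mass at $M$, almost surely.

The proof replaces randomization in time by randomization in space. Let $\mathcal P_m$ be the finite partition generated by the first $m$ sets of a countable base of $\mathbb X$. Fix a deterministic policy $g$ and $\eta\in(0,1)$. Independently for each cell of $\mathcal P_m$, mark the cell with probability $\eta$ and draw an action from $\lambda$. Let $g^{(m)}$ equal the drawn action on each marked cell, and $g$ elsewhere. Every realization of $g^{(m)}$ is a deterministic policy. We compare it with the randomized policy $g_\eta(\cdot|x)=(1-\eta)\delta_{g(x)}+\eta\lambda$.

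**Lemma 3.3.** Under Assumption 3.1, for every $M\in\mathbb M$ and every Borel $B\subseteq\mathbb K$, we have $\pi^{M,g^{(m)}}(B)\to\pi^{M,g_\eta}(B)$ in probability as $m\to\infty$.

**Proof.** We use two trajectories in one environment, as is common for random walks in random environments [2]. Fix $t$, and give $X_0$ the atomless law $M(\cdot|z_0)$ for some $z_0$. Put
$$Y_m=P^{M,g^{(m)}}(Z_t\in B),\qquad y=P^{M,g_\eta}(Z_t\in B).$$
Then $E[Y_m^2]$ is the probability that two trajectories, independent given $g^{(m)}$, both satisfy $Z_t\in B$.

Generate these trajectories one after the other, up to time $t$. Reveal the mark and action of a cell when it is first visited. Until some cell is visited twice, the trajectories can be coupled to coincide with two independent trajectories under $g_\eta$.

The $2t+2$ states of the latter pair are almost surely distinct, since each has an atomless law given the earlier ones. The partitions separate points, so the probability that two of these states share a cell tends to zero. Hence $E[Y_m^2]\to y^2$, and in the same way $E[Y_m]\to y$. Thus $Y_m\to y$ in probability.

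By (1.1), $Y_m$ and $y$ are within $\beta^t$ of $\pi^{M,g^{(m)}}(B)$ and $\pi^{M,g_\eta}(B)$, respectively. Since $t$ is arbitrary, the claim follows. ◇

**Proof of Theorem 3.2.** The map $(M,z)\mapsto M(\cdot|z)$ is continuous. By (1.1), all invariant probabilities below are therefore jointly measurable in $M$ and the random choices. Let $B_1,B_2,\dots$ be a base of non-empty open subsets of $\mathbb K$.

**Step 1:** [*Successive modifications*] Put $a_0=(1-\beta)\epsilon$. For $n\ge1$ we construct a deterministic policy $\gamma_n$, a Borel set $G_n$ outside which $\gamma_n=\gamma_{n-1}$, and a number $a_n\in(0,a_{n-1}]$. With $\bar\nu_j=\int\nu^{M,\gamma_j}\,\Theta(dM)$, they will satisfy
$$\Theta\Big(\min_{i\le n}\pi^{M,\gamma_n}(B_i)\le a_n\Big)\le2^{-n},\tag{3.1}$$
$$\psi(G_n)+\sum_{j=0}^{n-1}\bar\nu_j(G_n)\le2^{-n}a_{n-1}.\tag{3.2}$$

Take $g=\gamma_{n-1}$ and $\eta=2^{-n}a_{n-1}/(4(n+1))$. By Lemma 2.2, $g_\eta$ is exhaustive for every $M$. We can therefore choose $a_n\in(0,a_{n-1}]$ such that
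$$\Theta\Big(\min_{i\le n}\pi^{M,g_\eta}(B_i)\le2a_n\Big)\le2^{-n-2}.$$
Let $\gamma_n=g^{(m)}$, and let $G_n$ be the union of the marked cells.

By Lemma 3.3 and dominated convergence, the left side of (3.1) has expectation at most $2^{-n-1}$ for large $m$. So (3.1) fails with probability at most $\frac12$. The left side of (3.2) has expectation $(n+1)\eta$, so (3.2) fails with probability at most $\frac14$. Fix a realization satisfying both.

**Step 2:** [*The limit policy*] Put $\gamma(x)=\lim_n\gamma_n(x)$ if $x$ lies in finitely many $G_n$, and $\gamma(x)=\gamma_0(x)$ otherwise. Then $\gamma$ is Borel, and $\gamma=\gamma_j$ outside $H_j=\bigcup_{n>j}G_n$. By (3.2), both $\psi(H_j)$ and $\bar\nu_j(H_j)$ are at most $2^{-j}a_j$. Lemma 2.1 gives
$$\int\mathrm{TV}(\pi^{M,\gamma_j},\pi^{M,\gamma})\,\Theta(dM)\le\frac{2^{-j}a_j}{1-\beta}.$$
The case $j=0$ proves (i).

By Markov's inequality, (3.1) and the Borel–Cantelli lemma, for $\Theta$-almost every $M$ and all large $j$,
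$$\mathrm{TV}(\pi^{M,\gamma_j},\pi^{M,\gamma})<a_j<\min_{i\le j}\pi^{M,\gamma_j}(B_i).$$
Hence $\pi^{M,\gamma}(B_i)>0$ for every $i$, which proves (ii).

**Step 3:** [*Identifiability*] This is Doob's argument [4]; compare [15, Section 3.1]. Let $\mathbb M_0$ be the Borel set of kernels for which $\gamma$ is exhaustive, and put
$$\Psi(M)(dz,dy)=\pi^{M,\gamma}(dz)\,M(dy|z).$$
If $M,M'\in\mathbb M_0$ and $\Psi(M)=\Psi(M')$, the two kernels agree on a dense set. By continuity they are equal. By the Lusin–Souslin theorem [12, Section 15.A], a Borel injection between standard Borel spaces has Borel range and a Borel inverse. This applies to $\Psi$ on $\mathbb M_0$.

By uniform ergodicity, the empirical law of $(Z_t,X_{t+1})$ converges weakly to $\Psi(M)$ almost surely. This limit is tail measurable, and hence so is $M$, up to a null set. By martingale convergence, the posterior probability of each set $O$ in a countable base of $\mathbb M$ tends to $1_O(M)$ almost surely. This proves (iii). ◇

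**Remark 3.4.** By (1.2), the expected change in average cost is at most $\epsilon\|\ell\|_\infty$. If $\psi$ is atomless, deterministic policies are dense in the Young topology at input $\psi$ [14]. By (i), so are the deterministic policies satisfying (ii) and (iii).

A single randomized policy is exhaustive for the whole class, by Lemma 2.2. Deterministic policies behave differently.

**Proposition 3.5.** There is a compact class satisfying Assumptions 1.1 and 3.1 for which every deterministic policy fails to be exhaustive for some kernel. Moreover, under every deterministic policy, two distinct kernels of the class generate the same stationary process.

**Proof.** Let $\mathbb X=\mathbb U=[0,1]$, $w_0(u)=(u-\frac12)_+$ and $w_1(u)=(\frac12-u)_+$. Consider the kernels
$$M_{\nu,i,s}(\cdot|x,u)=(1-sw_i(u))\,\nu+sw_i(u)\,\mathrm{Leb},$$
where $i\in\{0,1\}$, $s\in[\frac12,1]$, and $\nu\le2\,\mathrm{Leb}$ is a probability measure. The class is a continuous image of a compact set. Its kernels are atomless and weak Feller, with $\beta=\frac12$. Uniformly random actions are exhaustive for each of them.

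Let $\gamma$ be deterministic. For some $i$, the set $A=\{x:w_i(\gamma(x))=0\}$ has measure at least $\frac12$. Let $\nu$ be uniform on $A$. Under $M_{\nu,i,s}$, the stationary state process is i.i.d. with law $\nu$, whatever the value of $s$. It never uses an action in the open set $\{w_i>0\}$. ◇

## 4. Deterministic Feedback on Cubes: Identification Rates and the Role of the Gain

Assumption 2.3 holds throughout this section. In this setting one deterministic policy can serve every kernel in the class.

### 4.1 Measurable feedback

**Theorem 4.1.** Let $\alpha=1/(d_*+d+k)$.

(i) Every policy satisfies $r_T(\gamma)\ge cT^{-\alpha}$. Some deterministic policy satisfies $r_T(\gamma)\le T^{-\alpha}(\log T)^C$ for all large $T$.

(ii) Let $d\ge3$. Uniform randomization gives $r_T\le CT^{-\alpha}$, whereas $T^\alpha r_T(\gamma)\to\infty$ for every deterministic $\gamma$. For any sequence $b_T\to\infty$, some deterministic policy satisfies $r_T(\gamma)\le b_TT^{-\alpha}$ for all large $T$.

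**Proof.** We always have $m_\gamma(\delta)\le\delta^{d+k}$, with equality under uniform randomization. Lemma 2.5 then gives the first assertions of (i) and (ii).

**Step 1:** [*Every deterministic policy loses*] Let $\bar\gamma_\delta$ be the average of $\gamma$ over each $\delta$-cube of $\mathbb X$. For small $\delta$, at least $c\delta^{-k}$ of the $\delta$-cubes of $\mathbb U$ lie at distance at least $\frac18$ from any given action. Therefore
$$c\,\delta^{-d-k}m_\gamma(\delta)\le\int|\gamma-\bar\gamma_\delta|\,dx.$$
The right side tends to zero as $\delta\to0$, by martingale convergence.

Fix $A>0$ and take a dyadic $\delta\in[AT^{-\alpha},2AT^{-\alpha})$. Then $Tm_\gamma(\delta)\le\delta^{-d_*}$ for all large $T$. Lemma 2.5(b) gives $\liminf_T T^\alpha r_T(\gamma)\ge cA$, and $A$ is arbitrary.

**Step 2:** [*The loss can grow slowly*] Let $\varphi$ be non-decreasing and unbounded, with $1\le\varphi(n)\le n$. Choose integers $n_i$, $i\ge1$, such that
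$$\varphi(n_i)\ge2^{i+3},\qquad n_{i+1}\ge(k+1)n_i+i+1.$$
Block $i$ consists of the $i+1+kn_i$ binary digits of the coordinate $x_1$ that follow position $n_i$. The blocks are disjoint. Call block $i$ *active* if its first $i+1$ digits vanish. Its remaining $kn_i$ digits encode a $2^{-n_i}$-cube of $\mathbb U$.

Almost every $x$ has finitely many active blocks. Let $\gamma(x)$ be the center of the cube encoded by the last one, and put $\gamma(x)=0$ if there is no last active block.

Let $n_{i-1}<n\le n_i$, and let $Q\times V$ be a $2^{-n}$-cube of $\mathbb K$. Under Lebesgue measure, the following events are independent:

- $x\in Q$, with probability $2^{-nd}$;
- block $i$ is active and encodes a subcube of $V$, with probability $2^{-i-1}2^{-nk}$;
- no later block is active, with probability at least $\frac12$.

Hence $m_\gamma(2^{-n})\ge2^{-n(d+k)}/\varphi(n)$ for $n>n_1$. Lemma 2.5(a) now gives the upper bound in (i). For $d\ge3$ and large $T$ it gives $r_T(\gamma)\le C(\varphi(\lceil\log_2T\rceil)/T)^\alpha$. Choosing $\varphi$ to grow slowly enough completes (ii). ◇

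### 4.2 Feedback with finite gain

The policy above reads remote digits of the state, so it is very sensitive to measurement errors. We now limit this sensitivity. For $1\le p<\infty$, let $\Gamma_p$ be the set of deterministic policies in the Sobolev space $W^{1,p}((0,1)^d;\mathbb R^k)$. We call $\|\nabla\gamma\|_p$ the *gain* of $\gamma$. For smooth $\gamma$, the quantity $\|\nabla\gamma\|_2^2$ is the mean-square change in the action per unit variance of a small isotropic measurement error.

For $p<d$, put
$$q=d+k+\frac{pN}{d-p}.$$
Define
$$R_T=\begin{cases}T^{-1/(d_*+q)},&p<d,\\ (\log T)^{-(d-1)/N},&p=d\ge2,\\ 1,&p>d\ \text{ or }\ p=d=1.\end{cases}$$

**Theorem 4.2.**

(i) Let $E>0$. For all $T\ge3$ and all $\gamma\in\Gamma_p$ with gain at most $E$,
$$r_T(\gamma)\ge cR_T.$$
If $p>d$ or $p=d=1$, no policy in $\Gamma_p$ is exhaustive.

(ii) Let $d\ge2$ and $1\le p\le d$. For every $\gamma^0\in\Gamma_p$ and $\epsilon>0$, there is $\gamma\in\Gamma_p$ with
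$$\|\gamma-\gamma^0\|_{W^{1,p}}\le\epsilon,\qquad|\{\gamma\ne\gamma^0\}|\le\epsilon,\tag{4.1}$$
which is exhaustive for every $M\in\mathbb M_L$ and satisfies, for all large $T$,
$$r_T(\gamma)\le R_T\,\big(\log(1/R_T)\big)^C.$$

The lower bound allows the policy to be tuned to $T$, while the upper bound uses one policy for all $T$. By Lemma 2.1 and (1.2), the average costs of $\gamma$ and $\gamma^0$ differ by at most $3\epsilon\|\ell\|_\infty$ under every $M\in\mathbb M_L$.

The theorem follows from two matching estimates on coverage.

**Lemma 4.3.** Let $\gamma\in\Gamma_p$ have gain at most $E$, and let $\delta\le\frac18$ be dyadic. Then
$$m_\gamma(\delta)\le C\delta^q\quad(p<d),\qquad m_\gamma(\delta)\le C\exp\big(-c\delta^{-N/(d-1)}\big)\quad(p=d\ge2).$$
In the remaining cases, $m_\gamma(\delta)=0$ for all $\delta\le c$.

We use the following consequences of the Sobolev–Poincaré and Trudinger [17] inequalities. Let $Q\subseteq\mathbb X$ be a cube, and let $f\in W^{1,p}(Q)$ vanish on at least half of $Q$. Put $e=\int_Q|\nabla f|^p$. Then
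$$|\{f\ge1\}|\le\begin{cases}Ce^{d/(d-p)},&p<d,\\ C|Q|\exp(-c\,e^{-1/(d-1)}),&p=d\ge2.\end{cases}\tag{4.2}$$
By scaling, the constants do not depend on $Q$.

**Proof.** Choose a $\delta$-cube $Q$ of $\mathbb X$ with $\int_Q|\nabla\gamma|^p\le E^p\delta^d$.

Suppose first that $p>d$ or $p=d=1$. By Morrey's inequality, or by the fundamental theorem of calculus, the essential oscillation of $\gamma$ on $Q$ is at most
$$C\delta^{1-d/p}\|\nabla\gamma\|_{L^p(Q)}\le C\delta.$$
For small $\delta$, one of two opposite corner cubes of $\mathbb U$ therefore receives no mass from $Q$. Thus $m_\gamma(\delta)=0$.

In the other cases, put $\sigma=\frac18$ if $k\le d$ and $\sigma=\delta$ if $k>d$. Tile $\mathbb U$ by $(4\sigma)^{-k}\ge2$ cubes of side $4\sigma$. For tile $i$, choose a $\sigma^{-1}$-Lipschitz function $\phi_i\ge0$ that vanishes outside the interior of the tile and equals $1$ on the concentric cube of side $2\sigma$. Put $f_i=\phi_i\circ\gamma$ on $Q$.

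The sets $\{f_i>0\}$ are disjoint, and $|\nabla f_i|\le C\sigma^{-1}|\nabla\gamma|1_{\{f_i>0\}}$ almost everywhere. At most one of these sets occupies more than half of $Q$. Hence some $f_i$ vanishes on at least half of $Q$ and satisfies
$$\int_Q|\nabla f_i|^p\le C\sigma^{k-p}\delta^d.$$
The concentric cube contains $(2\sigma/\delta)^k$ of the $\delta$-cubes of $\mathbb U$, so
$$|\{f_i\ge1\}|\ge(\sigma/\delta)^k\,m_\gamma(\delta).$$

For $p<d$, (4.2) gives
$$m_\gamma(\delta)\le C(\delta/\sigma)^k(\sigma^{k-p}\delta^d)^{d/(d-p)}.$$
The exponent of $\delta$ is $k+\frac{d^2}{d-p}$ if $k\le d$, and $\frac{d(d+k-p)}{d-p}$ if $k>d$. In both cases it equals $q$. For $p=d$ we have $\sigma^{k-d}\delta^d\le C\delta^N$, and the second bound in (4.2) applies. ◇

**Lemma 4.4.** Let $d\ge2$, $1\le p\le d$ and $\delta_i=2^{-id}$. For every $\gamma^0\in\Gamma_p$ and $\epsilon>0$, there is $\gamma\in\Gamma_p$ satisfying (4.1) such that, for all large $i$,
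$$m_\gamma(\delta_i)\ge i^{-C}\delta_i^{\,q}\quad(p<d),\qquad m_\gamma(\delta_i)\ge\exp\big(-i^C\delta_i^{-N/(d-1)}\big)\quad(p=d).$$

**Proof.** In every state cube, at every scale, we insert a small region on which the policy sweeps through the action space. Later insertions overwrite parts of earlier ones. Placing them at random will ensure that enough survives.

**Step 1:** [*Cut-offs*] Let $\Lambda>0$. For a closed cube $S$ with center $x_S$ and side $s$, put
$$\chi_S(x)=\min\Big\{1,\ \Lambda^{-1}\Big(\log\frac{s}{2|x-x_S|}\Big)_+\Big\}.$$
This Lipschitz function vanishes outside $S$. It equals $1$ on the *core* of $S$, which is the concentric cube of side $e^{-\Lambda}s$. Since $p\le d$,
$$\int|\nabla\chi_S|^p\le C\Lambda^{-p}\int_{e^{-\Lambda}s/2}^{s/2}t^{d-p}\,\frac{dt}{t}\le C\Lambda^{1-p}s^{d-p}.\tag{4.3}$$

**Step 2:** [*One insertion*] Fix a depth $n$ and a *root* cube $S_0\subseteq\mathbb X$ of side $s$. We build a tree of state cubes in which each cube of level $j$ is labelled by a $\delta_j$-cube of $\mathbb U$. The root has level $0$ and label $\mathbb U$.

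Given a cube of level $j<n$, divide each side of its core into $2^k$ equal parts, and each side of its label into $2^d$ equal parts. Both divisions produce $2^{kd}$ subcubes. Match them bijectively to obtain the children and their labels. Every $\delta_n$-cube of $\mathbb U$ then labels exactly one leaf.

Let $u_S$ be the center of the label of $S$, and let $S^-$ be the parent of $S$. The insertion replaces a policy $g\in\Gamma_p$ by
$$g'=(1-\chi_{S_0})g+\chi_{S_0}u_{S_0}+\sum_{S\ne S_0}\chi_S\,(u_S-u_{S^-}).$$
Each value of $g'$ is a convex combination of two points of $\mathbb U$, so $g'\in\Gamma_p$. We have $g'=g$ outside $S_0$. On the core of a leaf $S$ we have $g'=u_S$, and this core has volume
$$s^d\,e^{-(n+1)d\Lambda}\,\delta_n^k.\tag{4.4}$$

Almost everywhere, $|\nabla g'|\le|\nabla g|+F$, where $F=C\sum_S\delta_{\mathrm{level}(S)}|\nabla\chi_S|$. The terms of this sum have disjoint supports, up to null sets. Level $j$ has $2^{jkd}$ cubes of side at most $s2^{-jk}$. By (4.3),
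$$\begin{aligned}\int F^p&\le C\Lambda^{1-p}\sum_{j=0}^n2^{jkd}\,2^{-jdp}\,(s2^{-jk})^{d-p}\\&=C\Lambda^{1-p}s^{d-p}\sum_{j=0}^n2^{jp(k-d)}\ \le\ Cn\Lambda^{1-p}s^{d-p}\,\delta_n^{-p(N-d)/d}.\end{aligned}\tag{4.5}$$

**Step 3:** [*All scales*] Choose dyadic numbers $\theta_n$ and parameters $\Lambda_n$ as follows.

- If $p<d$, let $\Lambda_n=1/n$, and let $\theta_n$ be the largest dyadic number with $\theta_n^{d-p}\le n^{-3p}\delta_n^{pN/d}$.
- If $p=d$, let $\theta_n=2^{-n}$ and $\Lambda_n^{d-1}=n^{2d+1}\delta_n^{-N}$.

In both cases $\sum_n\theta_n^d<\infty$. Choose $n_0$ with $\sum_{n\ge n_0}\theta_n^d\le\frac14$, and put $\gamma_{n_0-1}=\gamma^0$.

For each $n\ge n_0$ and each $\delta_n$-cube of $\mathbb X$, choose one of its $\theta_n\delta_n$-subcubes uniformly at random, and take its closure as a root of *generation* $n$. All choices are independent. Obtain $\gamma_n$ from $\gamma_{n-1}$ by making an insertion of depth $n$, with parameter $\Lambda_n$, in every root of generation $n$.

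Summing (4.5) over these $\delta_n^{-d}$ roots gives $|\nabla\gamma_n|\le|\nabla\gamma_{n-1}|+F_n$, where
$$\|F_n\|_p^p\le Cn\Lambda_n^{1-p}\,\theta_n^{d-p}\,\delta_n^{-pN/d}\le Cn^{-2p}.$$
All the gradients are thus dominated by $|\nabla\gamma^0|+\sum_nF_n\in L^p$.

The roots of generation $n$ have total volume $\theta_n^d$, so almost every $x$ lies in finitely many roots. Hence $\gamma_n(x)$ and $\nabla\gamma_n(x)$ are eventually constant for almost every $x$. By dominated convergence, $\gamma_n$ converges in $W^{1,p}$ to some $\gamma\in\Gamma_p$.

Let $G$ be the union of all roots. Then $\gamma=\gamma^0$ outside $G$, and
$$|G|\le\sum_{n\ge n_0}\theta_n^d,\qquad\|\nabla(\gamma-\gamma^0)\|_p\le2\|1_G\nabla\gamma^0\|_p+C\sum_{n\ge n_0}n^{-2}.$$
For $n_0$ large enough, (4.1) therefore holds for every realization of the roots.

By (4.4), the common volume $v_n$ of the leaf cores of generation $n$ satisfies, for large $n$,
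$$v_n\ge n^{-C}\delta_n^{\,q}\quad(p<d),\qquad v_n\ge\exp\big(-n^C\delta_n^{-N/(d-1)}\big)\quad(p=d).\tag{4.6}$$

**Step 4:** [*Enough cores survive*] Let $i\ge n_0$ and $n=i+\lceil2\log_2i\rceil$. Fix a $\delta_i$-cube $Q\times V$ of $\mathbb K$ and a $\delta_n$-cube $V'\subseteq V$. The cube $Q$ contains at least $i^2$ cubes $Q'$ of side $\delta_n$. In each of them, let $P(Q')$ be the core of the generation-$n$ leaf labelled $V'$.

Call $Q'$ *good* if roots of later generations cover at most half of $P(Q')$. Given the generation-$n$ root in $Q'$, the expected covered fraction is at most $\sum_{j>n}\theta_j^d\le\frac14$. So $Q'$ is good with probability at least $\frac12$. This event depends only on choices made inside $Q'$, and these events are independent for different $Q'$.

On the uncovered part of $P(Q')$, the policy $\gamma$ equals the center of $V'$. Therefore
$$P\big(\mu_\gamma(Q\times V)<v_n/2\big)\le2^{-i^2}.$$
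There are $\delta_i^{-d-k}$ cubes $Q\times V$, and $\sum_i\delta_i^{-d-k}2^{-i^2}<\infty$. By the Borel–Cantelli lemma, almost surely $m_\gamma(\delta_i)\ge v_n/2$ for all large $i$. Fix such a realization. For large $i$ we have $n\le2i$ and $\delta_n\ge i^{-C}\delta_i$, so (4.6) proves the lemma. ◇

**Proof of Theorem 4.2.** (i) By Lemma 4.3, in each of the three cases there is a dyadic $\delta\in[cR_T,\frac18]$ with $Tm_\gamma(\delta)\le\delta^{-d_*}$. Lemma 2.5(b) gives the lower bound. If $p>d$ or $p=d=1$, the coverage vanishes at some scale, so $\gamma$ is not exhaustive.

(ii) Take $\gamma$ from Lemma 4.4. Its coverage is positive at every scale, so it is exhaustive. For large $i$ and a suitable $C$, the hypothesis of Lemma 2.5(a) holds at $\delta=\delta_i$ whenever
$$T\ge i^C\delta_i^{-(d_*+q)}\quad(p<d),\qquad\log T\ge i^C\delta_i^{-N/(d-1)}\quad(p=d).$$
Let $i$ be the largest index satisfying the relevant inequality. Then $i\to\infty$ as $T\to\infty$, and $i\le C\log(1/R_T)$. The inequality fails at $i+1$, so $\delta_i\le Ci^CR_T$. Lemma 2.5(a) completes the proof. ◇

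**Corollary 4.5.** If $d\ge2$ and $p\le d$, the policies that are exhaustive for every $M\in\mathbb M_L$ form a dense $G_\delta$ subset of the complete metric space $\Gamma_p\subset W^{1,p}$. Otherwise there are none.

**Proof.** Convergence in $W^{1,p}$ implies weak convergence of $\mu_\gamma$. Hence $\{\gamma:\mu_\gamma(B)>0\}$ is open for every open $B$. Intersect these sets over a countable base of non-empty open sets, and apply Theorem 4.2. ◇

**Remark 4.6.** Consider one actuator and finite mean-square gain, so that $k=1$ and $p=2$. A scalar system cannot be identified. A planar system can, but the optimal error is of order $(\log T)^{-1/2}$, up to powers of $\log\log T$. In dimension three the optimal error is $T^{-1/13}$ up to logarithms, compared with $T^{-1/7}$ under randomization.

## 5. Concluding Remarks

We studied the identification of a non-parametric kernel under a fixed deterministic feedback law. For atomless kernels, the noise already present in the state can replace the randomization of the controller, for almost every kernel under any prior. For Lipschitz kernels, determinism alone does not change the exponent of the identification rate. A bound on the gain does, and identification becomes impossible once the integrability exponent of the gain exceeds the state dimension.

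We have not determined the exact logarithmic factors in Theorem 4.2. The strict separation between deterministic and randomized policies in Theorem 4.1(ii) is proved only for $d\ge3$.

## Appendix

### Proof of Lemma 2.5

We adapt the multiscale bound for empirical measures [5] and the hypercube lower bound for Wasserstein-type losses (see [16]) to a controlled chain. Write $m=m_\gamma(\delta)$.

**Part (a).** Let $n=\lceil Tm/4\rceil$, and fix a $\delta$-cube $K$ of $\mathbb K$. Given the past, each $Z_t$ falls in $K$ with probability at least $m/2$. The visit times $t_1<t_2<\cdots$ are therefore finite. By Chernoff's bound, $P(t_n\ge T)\le e^{-Tm/16}$. Since $Tm\ge\delta^{-d}$, the probability that $t_n\ge T$ for some $K$ is at most $C\delta$.

Put
$$\hat\nu=\frac1n\sum_{i=1}^n\delta_{X_{t_i+1}},\qquad\bar\nu=\frac1n\sum_{i=1}^nM(\cdot|Z_{t_i}).$$
For $z\in K$, let $\hat M(\cdot|z)=\hat\nu$ if $t_n<T$, and let it be Lebesgue measure otherwise. By the Lipschitz condition, $\rho(\bar\nu,M(\cdot|z))\le L\delta$ for all $z\in K$.

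For $1\le j\le J=\log_2(1/\delta)$, let $D_j=\sum_A|\hat\nu(A)-\bar\nu(A)|$, where $A$ runs over the $2^{-j}$-cubes of $\mathbb X$. This is the maximum of $\int g\,d(\hat\nu-\bar\nu)$ over the $2^{2^{jd}}$ functions $g$ that equal $\pm1$ on each such cube.

For fixed $g$, the integral is an average of $n$ martingale differences, each with conditional range at most $2$. By the Azuma–Hoeffding inequality, it exceeds $a$ with probability at most $e^{-na^2/2}$. Put $\kappa=(d+k+2)\log(1/\delta)$. A union bound shows that, with probability at least $1-\delta$,
$$D_j\le\sqrt{2(2^{jd}+\kappa)/n}\qquad\text{for all }j\le J\text{ and all }K.$$

Let $f$ be $1$-Lipschitz, and let $f_j$ be its average over each $2^{-j}$-cube. Then $f_0$ is constant, $\|f_j-f_{j-1}\|_\infty\le2^{1-j}$, and $\|f-f_J\|_\infty\le\delta$. On the event above,
$$\rho(\hat\nu,\bar\nu)\le2\delta+\sum_{j=1}^J2^{1-j}D_j\le2\delta+\frac{C}{\sqrt n}\Big(\delta^{1-d/2}+\log\frac1\delta\Big)\le C\delta.$$
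The exceptional events have total probability at most $C\delta$, and $\rho\le2$. Hence $r_T(\gamma)\le C\delta$.

**Part (b).** Choose a $\delta$-cube $K$ with $\mu_\gamma(K)=m$, and let $z_K$ be its center. Put $\phi(z)=(1-2|z-z_K|/\delta)_+$. Let $h=1$ if $d\le2$, and $h=\delta$ if $d\ge3$.

Fix a non-zero Lipschitz function $w$, compactly supported in $(0,1)^d$, with $\int w=0$ and $|w|\le1$. Let $w_A$ be its copy on an $h$-cube $A$ of $\mathbb X$, obtained by rescaling the argument. For signs $\omega=(\omega_A)$ and a constant $0<b\le\min\{\frac12,\frac L2\}$, define
$$f_\omega=\frac{b\delta}{h}\sum_A\omega_Aw_A,\qquad M_\omega(dy|z)=\big(1+\phi(z)f_\omega(y)\big)\,dy.$$
Each $w_A$ has mean zero, so $|\int gf_\omega|\le b\delta$ for every $1$-Lipschitz $g$. Since $\phi$ is $(2/\delta)$-Lipschitz, $M_\omega\in\mathbb M_L$.

Let $H(\omega,\omega')$ be the Hamming distance. For a small constant $c$, the function $ch\sum_A(\omega_A-\omega'_A)w_A$ has bounded Lipschitz norm at most $1$. Testing against it gives
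$$\rho\big(M_\omega(\cdot|z_K),M_{\omega'}(\cdot|z_K)\big)\ge cb\,\delta\,h^dH(\omega,\omega').\tag{A.1}$$

Suppose $H(\omega,\omega')=1$. The two kernels agree outside $K$, and $P(Z_t\in K)\le\frac32m$ for every $t$. Use the chain rule, and bound each one-step divergence by the $\chi^2$ divergence. The Kullback–Leibler divergence between the two laws of the data is then at most
$$\tfrac32Tm\cdot2\int(f_\omega-f_{\omega'})^2\le Cb^2\,Tm\,\delta^2h^{d-2}=Cb^2\,Tm\,\delta^{d_*}\le Cb^2.$$
Fix $b$ so small that, by Pinsker's inequality, these two laws are within $\frac12$ in total variation.

Given an estimator $\hat M$, choose $\hat\omega$ so that $M_{\hat\omega}(\cdot|z_K)$ is closest to $\hat M(\cdot|z_K)$ in $\rho$. Let $\omega$ be uniformly distributed. Each of the $h^{-d}$ signs is then estimated incorrectly with probability at least $\frac14$. By the triangle inequality and (A.1),
$$E\big[\rho^{\rm unif}_{BL}(\hat M,M_\omega)\big]\ge\tfrac12cb\,\delta\,h^d\,E[H(\hat\omega,\omega)]\ge c\delta.$$
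This proves (b). ◇

## References

[1] C. Bénézet, Z. Cheng, and S. Jaimungal. Learning conditional distributions on continuous spaces. *arXiv:2406.09375*, 2024.

[2] E. Bolthausen and A.-S. Sznitman. On the static and dynamic points of view for certain random walks in random environment. *Methods and Applications of Analysis*, 9:345–376, 2002.

[3] V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control*, 24:953–957, 1979.

[4] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, Paris, 1949.

[5] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50, 1969.

[6] F. Dufour and T. Prieto-Rumeau. On the Feinberg–Piunovskiy theorem and its extension to chattering policies. *arXiv:2510.04808*, 2025.

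[7] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22:1–21, 1951.

[8] E. A. Feinberg and A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM Journal on Control and Optimization*, 57:163–191, 2019.

[9] S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14:1–27, 2005.

[10] I. Gustavsson, L. Ljung, and T. Söderström. Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica*, 13:59–75, 1977.

[11] P. Hajłasz and J. T. Tyson. Sobolev Peano cubes. *Michigan Mathematical Journal*, 56:687–702, 2008.

[12] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

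[13] J. Malý and O. Martio. Lusin's condition (N) and mappings of the class $W^{1,n}$. *Journal für die reine und angewandte Mathematik*, 458:19–36, 1995.

[14] P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10:619–632, 1985.

[15] O. Mrani-Zentar and S. Yüksel. Kernel metrics and learning for Borel MDPs: Identifiability and adaptive control. *arXiv:2503.11058*, 2025.

[16] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50:1519–1540, 2022.

[17] N. S. Trudinger. On imbeddings into Orlicz spaces and some applications. *Journal of Mathematics and Mechanics*, 17:473–483, 1967.

[18] Y. Zhou, Y. Song, and S. Yüksel. Robustness to model approximation, empirical model learning, and sample complexity in Wasserstein regular MDPs. *arXiv:2410.14116*, 2024.
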